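# Optimal Oracle Complexity of Symmetric-Norm Regularized Minimization via an Orbit Corrective Frank-Wolfe Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe methods replace the proximity operator of a regularizer by a linear minimization oracle (LMO). In general this slows convergence from $O(1/T^2)$ to $O(1/T)$. We show that the accelerated rate can be kept, up to a factor $\log p$, for regularizers that share the permutation and sign symmetry of the $k$-support norm. Let $f$ be convex and $L$-smooth on $\mathbb R^p$. Let $r$ be a symmetric convex regularizer, known only through its LMO, whose domain lies in the Euclidean ball of radius $R$. With $K=LR^2/\varepsilon$, our deterministic method finds an $\varepsilon$-minimizer of $f+r$ using $O(\sqrt K)$ gradient evaluations and

$$O\Big(\min\Big\{K,\ \sqrt{K\log(e+p/\sqrt K)}\Big\}\Big)$$

LMO calls. For $K$ between an absolute constant and $p^2$, both counts are optimal among deterministic methods, and the LMO count is necessary even for a single projection. The LMO bounds extend to unitarily invariant matrix norms. Only oracle calls are counted: the corrective steps are explicit convex programs, which we assume are solved exactly.

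## 1 Introduction

Many regularizers for sparse prediction treat all coordinates alike. A norm on $\mathbb R^p$ is *symmetric* if it is unchanged by permutations and sign changes of the coordinates. Examples are the $\ell_q$ norms, the ordered weighted $\ell_1$ norms and the $k$-support norm, whose unit ball is the convex hull of the $k$-sparse unit vectors [Argyriou *et al.*, 2012]. For such a norm $\Omega$ and a smooth convex loss $f$, a standard model is

$$\min_w\ f(w)+\lambda\,\Omega(w)^2. \tag{1}$$

Liu *et al.* [2016] observed that the linear subproblem of the $k$-support norm is solved by truncating the gradient, which is simpler than evaluating the proximity operator. They proposed the fully corrective Frank-Wolfe method $k$-FCFW for (1), and left its extension to other norms as future work.

**Motivation** Replacing proximal steps by linear ones raises a quantitative question: how many linear steps does the replacement cost? Consider

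$$\min_w\ F(w):=f(w)+r(w), \tag{2}$$

where $f$ is $L$-smooth and the domain of $r$ lies in the ball of radius $R$. Put $K=LR^2/\varepsilon$. Accelerated proximal gradient methods reach accuracy $\varepsilon$ in $O(\sqrt K)$ steps, whereas Frank-Wolfe methods use $O(K)$ LMO calls.

For methods that only combine the atoms they receive, this gap is real, even on the $k$-support ball. The argument is the usual one [Jaggi, 2013; Lan, 2013]. Suppose that $2kT\le p$, and let $y$ have $2kT$ entries equal to $1/(2T\sqrt k)$ and all others zero. Then $y$ lies in the ball, but every combination $w$ of $T$ $k$-sparse atoms has $\frac12\|w-y\|^2\ge 1/(8T)$.

Such methods discard information. If $v$ lies in a symmetric ball, then so does every signed permutation of $v$. We determine how much this information is worth.

**Challenge and Contribution** A symmetric ball may have infinitely many orbits of extreme points, so knowing a few orbits does not reveal its proximity operator. The queries must be chosen so that each new orbit is informative. Their cost must also be shared across all iterations of an accelerated method, whose momentum steps need not decrease the objective.

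Our method, orbit corrective Frank-Wolfe (OCFW), corrects over the orbits of all past atoms and the quadratic upper bounds from all past gradients. It adds a log-determinant term to this corrective problem. The optimal value then never increases within a stage, and each new orbit lowers it by a fixed amount. The resulting counts, up to absolute constants, are as follows.

| Method | Gradient evaluations | LMO calls |
|---|---|---|
| Frank-Wolfe, fully corrective or not | $K$ | $K$ |
| Conditional gradient sliding [Lan and Zhou, 2016] | $\sqrt K$ | $K$ |
| OCFW, symmetric $r$ (Theorem 1) | $\sqrt K$ | $\min\{K,\sqrt{K\log(e+p/\sqrt K)}\}$ |
| Deterministic lower bound, symmetric $r$, $2^{18}\le K\le p^2$ | $\sqrt K$ (classical) | $\min\{K,\sqrt{K\log(e+p/\sqrt K)}\}$ (Theorem 2) |

The LMO lower bound holds for the projection of one known point. In this range, therefore, solving the whole smooth problem has the same worst-case LMO complexity as computing one projection.

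## 2 Related Work

### 2.1 Symmetric-Norm Regularized Learning

Proximity operators for particular symmetric norms have been derived case by case. These include the $k$-support norm [Argyriou *et al.*, 2012], box and spectral $k$-support norms [McDonald *et al.*, 2014], and ordered weighted $\ell_1$ norms [Bogdan *et al.*, 2015]. Negrinho and Martins [2014] use the convex hull of a given orbit as a regularizer. Combettes and Pokutta [2021] compare the costs of linear minimization and projection on several explicit sets. In our setting the norm is a black box and only its symmetry is known.

Our description of symmetry follows Lewis [1996]. The approximation of a decreasing sequence on geometrically growing intervals, used in Lemma 3, is due to Birgé [1987].

### 2.2 Frank-Wolfe Method

The method goes back to Frank and Wolfe [1956] and its fully corrective form to Holloway [1974]. Conditional gradient sliding has the optimal number of gradient evaluations, but still makes $O(K)$ LMO calls [Lan and Zhou, 2016].

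Faster rates are known under further assumptions, usually together with a growth condition on $f$. They cover polytopes [Lacoste-Julien and Jaggi, 2015], nondegenerate solutions [Bredies *et al.*, 2021], the spectrahedron [Garber, 2026], and strongly convex sets [Garber and Hazan, 2015; arXiv:2612.16902]. Lower bounds for the last class appear in [Grimmer and Liu, 2026]. The linear rate of [Liu *et al.*, 2016] assumes restricted strong convexity and a uniform lower bound on the singular values of the matrix of atoms. None of these results covers all symmetric balls. Cutting-plane methods do, but need $O(p)$ calls up to logarithmic factors [Lee *et al.*, 2015].

We borrow several ideas:

- The duality between conditional gradient and cutting-plane methods is from [Bach, 2015].
- Lemma 2 is a regularized version of the volume reduction in the method of inscribed ellipsoids [Tarasov *et al.*, 1988].
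- The model of $f$ comes from smooth convex interpolation [Taylor *et al.*, 2017], and the momentum from [Nesterov, 1983].
- Low metric entropy of the atoms is known to speed up orthogonal greedy algorithms [Siegel and Xu, 2022]. Here a similar effect arises from sorting the atoms.

## 3 The OCFW Method for Symmetric-Norm Regularized Minimization

From now on $\|\cdot\|$ is the Euclidean norm, and $\mathcal C=\{s\in\mathbb R^p:s_1\ge\dots\ge s_p\ge0\}$.

**Definition 1** (Symmetric regularizer). *Let $\mathbb E$ be a Euclidean space and $\Gamma$ a compact group of linear isometries of $\mathbb E$. Let $w\mapsto w^\downarrow$ be a map from $\mathbb E$ to $\mathcal C$ such that*

$$\max_{\pi\in\Gamma}\langle g,\pi v\rangle=\langle g^\downarrow,v^\downarrow\rangle\qquad\text{for all }g,v\in\mathbb E. \tag{3}$$

*A closed proper convex function $r$ with bounded domain is* symmetric *if it is $\Gamma$-invariant. Given $g$, its* LMO *returns a maximizer $v$ of $\langle g,v\rangle-r(v)$ and the value $r(v)$.*

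In the main example, $\mathbb E=\mathbb R^p$, $\Gamma$ consists of the signed permutations, and $w^\downarrow$ lists the absolute values of the entries in decreasing order. Identity (3) is then the rearrangement inequality.

By (3), we have $\|v^\downarrow\|=\|v\|$ and $\|g^\downarrow-h^\downarrow\|\le\|g-h\|$, and the function $g\mapsto\langle g^\downarrow,v^\downarrow\rangle$ is convex. With $r^*$ the convex conjugate, we also have

$$\langle g,v\rangle-r(v)\ \le\ \langle g^\downarrow,v^\downarrow\rangle-r(v)\ \le\ r^*(g), \tag{4}$$

with equality throughout when $v=\mathrm{LMO}(g)$.

We assume that $f$ is convex with $L$-Lipschitz gradient on all of $\mathbb E$, and that $\|w\|\le R$ on the domain of $r$. A gradient evaluation returns both $f(x)$ and $\nabla f(x)$. We write $\bar w$ for a minimizer of (2) and $\bar F=F(\bar w)$. Replacing $F(w)$ by $F(Rw)/(LR^2)$, we normalize to $L=R=1$. Define

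$$\mathcal T(\epsilon)=\min\Big\{\frac1\epsilon,\ \sqrt{\frac{\log(e+p\sqrt\epsilon)}{\epsilon}}\Big\}.$$

### 3.1 Algorithm Description

The method stores a finite set $X$ of points where $f$ has been evaluated, and a finite set $V$ of atoms. The points define the 1-strongly concave function

$$q(g)=\min_{x\in X}\Big\{f(x)+\langle g,x\rangle-\tfrac12\|\nabla f(x)+g\|^2\Big\}.$$

The *plain* corrective problem is

$$Q^0=\max_g\Big\{q(g)-\max_{v\in V}\big(\langle g^\downarrow,v^\downarrow\rangle-r(v)\big)\Big\}. \tag{5}$$

It is the dual of a fully corrective step over the orbits of the atoms, with $f$ replaced by the convex envelope of its known quadratic upper bounds.

To choose informative queries we stabilize (5). For $v\in V$, let $a_v=(v^\downarrow,-1)\in\mathbb R^{p+1}$. For a symmetric positive definite matrix $H$ of order $p+1$, let

$$\mathcal D(H)=\tfrac12\operatorname{tr}(H^2-I)-\log\det H\ \ge 0 .$$

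For $\eta>0$, the *stabilized* corrective problem is

$$\begin{aligned}Q^\eta=\max_{g,\theta,H}\ \ &q(g)-\theta-\eta\,\mathcal D(H)\\ \text{s.t.}\ \ &\langle g^\downarrow,v^\downarrow\rangle-r(v)+\sqrt\eta\,\|Ha_v\|\le\theta\qquad(v\in V).\end{aligned} \tag{6}$$

The constraints require a whole ellipsoid around $(g^\downarrow,\theta)$ to satisfy the cuts given by the atoms. Problem (6) is convex, and its maximum is attained by coercivity.

After maximizing out $\theta$ and $H$, both problems take the form $\max_g\,q(g)+\phi(g)$ with $\phi$ finite and concave. At the maximizer there is a supergradient $y$ of $q$ such that $-y$ is a supergradient of $\phi$. We call any such $y$ a *primal point* of the problem.

---

**Algorithm 1:** OCFW, normalized to $L=R=1$.

**Input:** accuracy $\varepsilon\in(0,\frac12)$ and a strong convexity constant $\mu\ge0$ of $f$ ($\mu=0$ is allowed).

**Initialization:** $X=\{0\}$, $V=\{\mathrm{LMO}(-\nabla f(0))\}$, $J=\lceil\log_2\frac1{2\varepsilon}\rceil$, and $w$ a primal point of (5).

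**for** stages $j=1,\dots,J$ **do**

Set $\epsilon=2^{J-j}\varepsilon$, $\ \eta=\epsilon/(100\,\mathcal T(\epsilon))$, $\ N=\lceil4/\sqrt{\max\{\epsilon,\mu\}}\rceil$, $\ y_0=z_0=w$ and $\tau_0=1$. Run (S1)–(S4) for $t=0,\dots,N-1$, and then run (S5).

- **(S1)** Evaluate $f$ and $\nabla f$ at $x_t=(1-\tau_t)y_t+\tau_tz_t$, and add $x_t$ to $X$.
- **(S2)** Solve (6), obtaining $(g,\theta,H)$.
- **(S3)** Call $v=\mathrm{LMO}(g)$. If $\langle g,v\rangle-r(v)>\theta$, add $v$ to $V$ and go back to (S2).
- **(S4)** Let $y_{t+1}$ be a primal point of (6), and set $z_{t+1}=z_t-(\nabla f(x_t)+g)/\tau_t$. Define $\tau_{t+1}\in(0,1)$ by $(1-\tau_{t+1})/\tau_{t+1}^2=1/\tau_t^2$.
- **(S5)** Let $w$ be a primal point of (5).

**end**

**Output:** $w$.

---

### 3.2 Convergence Analysis

The analysis rests on three lemmas, proved in Appendices A.1–A.3. The first relates the corrective problems to the objective.

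**Lemma 1.** *A primal point $y$ of (5) satisfies $F(y)\le Q^0$. A primal point $y$ of (6) satisfies*

$$f(y)+\langle g',y\rangle-\theta'-\eta\,\mathcal D(H')\le Q^\eta$$

*for every $(g',\theta',H')$ that is feasible in (6).*

The second shows that each accepted atom makes a fixed amount of progress, however slight its violation and whatever the dimension.

**Lemma 2.** *Let $\eta\le1$ and let $(g,\theta,H)$ solve (6). If $v$ lies in the domain of $r$ and $\langle g^\downarrow,v^\downarrow\rangle-r(v)\ge\theta$, then adding $v$ to $V$ lowers $Q^\eta$ by at least $\eta/100$.*

The third bounds the price of stabilization. It is the only step that uses the monotonicity of the sorted atoms.

**Lemma 3.** *If $0<\epsilon<\frac12$ and $\eta=\epsilon/(100\,\mathcal T(\epsilon))$, then $Q^0-\epsilon/2\le Q^\eta\le Q^0$ for all $X$ and $V$.*

We state the main result without the normalization.

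**Theorem 1.** *Let $f$ be convex and $L$-smooth on $\mathbb E$. Let $r$ be symmetric, with domain in the ball of radius $R$ about the origin. Let $K=LR^2/\varepsilon>2$. Algorithm 1, with its corrective problems solved exactly, returns $w$ with $F(w)\le\bar F+\varepsilon$ after $O(\sqrt K)$ gradient evaluations and*

$$O\Big(\min\Big\{K,\ \sqrt{K\log(e+p/\sqrt K)}\Big\}\Big)$$

*LMO calls. If $f$ is $\mu$-strongly convex for a known $\mu>0$, the number of gradient evaluations is also $O(\sqrt{L/\mu}\,\log K)$. All implied constants are absolute.*

The proof is in Appendix A.4. The next theorem, proved in Appendix A.5, shows that the LMO count is optimal, including its logarithm.

**Theorem 2.** *Let $p^{-2}\le\epsilon\le2^{-18}$. There is a point $y\in\mathbb R^p$ with the following property. Suppose that a deterministic method returns a point within distance $\sqrt{2\epsilon}$ of the projection of $y$ onto $B$, for every symmetric norm ball $B$ contained in the Euclidean unit ball and every LMO for $B$. Then it makes at least $\mathcal T(\epsilon)/12000$ LMO calls on some such $B$.*

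**Remark 1.** An $\epsilon$-minimizer of $\frac12\|w-y\|^2$ over $B$ lies within $\sqrt{2\epsilon}$ of the projection. Theorem 2 therefore applies to problem (2), even when $f$ is known in advance. For gradients, deterministic methods need $\Omega(\min\{p,\sqrt K\})$ evaluations to minimize convex $L$-smooth functions over the Euclidean ball [Nemirovski and Yudin, 1983], and that ball is symmetric. So OCFW attains both lower bounds at once when $2^{18}\le K\le p^2$. We claim no optimality for $K>p^2$.

**Remark 2.** Problem (6) involves only stored data, and its size is polynomial in the dimension and the number of past calls. It is nevertheless more expensive than the corrective step of $k$-FCFW. We do not analyze its arithmetic cost or the effect of solving it inexactly. In particular, we claim no gain in running time for a norm whose proximity operator is already cheap.

## 4 Applications

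### 4.1 Regularized Learning and Projection

Consider (1) with a nonnegative, convex, $L$-smooth loss. Let $\Omega$ be a symmetric norm scaled so that $\Omega(w)\ge\|w\|$, as the $k$-support norm is. Every minimizer has $\Omega(\bar w)\le\rho:=\sqrt{f(0)/\lambda}$. We may therefore take $r=\lambda\Omega^2$ on $\{\Omega\le\rho\}$ and $r=+\infty$ elsewhere, so that $R=\rho$.

If $u$ maximizes $\langle g,\cdot\rangle$ over the unit ball of $\Omega$, then an LMO for $r$ returns

$$v=\beta u,\qquad r(v)=\lambda\beta^2,\qquad\text{where }\ \beta=\min\{\rho,\ \langle g,u\rangle/(2\lambda)\}.$$

Theorem 1 thus solves (1) to accuracy $\varepsilon<Lf(0)/(2\lambda)$ with

$$O\Big(\sqrt{Lf(0)\log(e+p)/(\lambda\varepsilon)}\Big)$$

linear minimizations over the unit ball. No strong convexity and no condition on the atoms is needed.

Taking $f(w)=\frac12\|w-y\|^2$ and $\epsilon=\delta^2/2$ in Theorems 1 and 2 gives the cost of one projection.

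**Corollary 1.** *Let $2/p\le\delta\le2^{-9}$. For symmetric norm balls contained in the Euclidean unit ball of $\mathbb R^p$, the deterministic worst-case number of LMO calls needed to compute a projection within distance $\delta$ is*

$$\Theta\Big(\min\Big\{\delta^{-2},\ \delta^{-1}\sqrt{\log(e+p\delta)}\Big\}\Big).$$

### 4.2 Matrix and Group Norms

Let $\mathbb E=\mathbb R^{n_1\times n_2}$ and $p=\min\{n_1,n_2\}$. Let $\Gamma$ act by left and right multiplication with orthogonal matrices, and let $W^\downarrow$ list the singular values of $W$. Then (3) is von Neumann's trace inequality. Theorem 1 therefore covers every unitarily invariant norm, including the spectral $k$-support norm. Theorem 2 also carries over, as noted at the end of its proof.

Similarly, let $w$ consist of $p$ disjoint groups of equal size. Let $\Gamma$ permute the groups and act orthogonally within each, and let $w^\downarrow$ list the sorted Euclidean norms of the groups. Identity (3) follows from the Cauchy–Schwarz and rearrangement inequalities. Theorem 1 then covers every symmetric norm of the group magnitudes, with no dependence on the group size.

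## 5 Conclusion

For $2^{18}\le LR^2/\varepsilon\le p^2$, we determined up to absolute constants the deterministic oracle complexity of smooth convex minimization with a symmetric regularizer given by its LMO. Symmetry alone gives an $O(\log p/T^2)$ rate, and one method attains the optimal numbers of gradient and LMO calls together. It remains open whether the log-determinant correction can be replaced by an update of nearly linear cost.

## A Appendix

Throughout the appendix $L=R=1$. Hence $0<\|a_v\|^2\le2$ for every atom $v$.

### A.1 Proof of Lemma 1

*Proof.* Let $g$ maximize $q+\phi$, and let $y$ be a primal point. Since $y$ is a supergradient of $q$, it is a convex combination of the points $y_x=x-\nabla f(x)-g$, where $x$ attains the minimum defining $q(g)$.

Each $y_x$ is a gradient step from $x$ on the 1-smooth function $f+\langle g,\cdot\rangle$. Hence $f(y_x)+\langle g,y_x\rangle\le q(g)$, and by convexity the same inequality holds for $y$. Since $-y$ is a supergradient of $\phi$ at $g$, for every $g'$ we get

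$$f(y)+\langle g',y\rangle+\phi(g')\le f(y)+\langle g,y\rangle+\phi(g)\le q(g)+\phi(g). \tag{7}$$

For problem (6), a feasible triple satisfies $-\theta'-\eta\mathcal D(H')\le\phi(g')$, which proves the second claim. For problem (5), inequality (4) gives $\phi\ge-r^*$. Taking the supremum over $g'$ in (7) and using $r^{**}=r$ yields $F(y)\le Q^0$. ∎

### A.2 Proof of Lemma 2

*Proof.* Write $Q$ and $Q'$ for the optimal values before and after the new atom is added. Let $(g',\theta',H')$ be the new solution. Index the old atoms by $s$, and write $a_s$ for $a_{v_s}$.

**Optimality conditions.** Slater's condition holds in (6). So there are multipliers $\alpha_s\ge0$, positive only on tight constraints, such that $(g,\theta,H)$ maximizes the Lagrangian. Below, $s$ ranges over the indices with $\alpha_s>0$.

Optimality in $\theta$ gives $\sum_s\alpha_s=1$. The Lagrangian is 1-strongly concave in $g$, so

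$$q(g')-q(g)\le\sum_s\alpha_s\langle g'^\downarrow-g^\downarrow,v_s^\downarrow\rangle-\tfrac12\|g'-g\|^2. \tag{8}$$

Optimality in $H$ gives $HZ+ZH=0$, where

$$Z=I-H^{-2}+\sum_s\frac{\alpha_s\,a_sa_s^\top}{\sqrt\eta\,\|Ha_s\|}.$$

As $H\succ0$, this forces $Z=0$. Put $u_s=Ha_s/\|Ha_s\|$ and $c_s=\alpha_s\|Ha_s\|/\sqrt\eta$. The identity $HZH=0$ reads

$$H^2+\sum_sc_su_su_s^\top=I. \tag{9}$$

In particular $H\preceq I$.

**A lower bound on the decrease.** Define

$$d=\eta^{-1/2}\big(g'^\downarrow-g^\downarrow,\ \theta'-\theta\big),\qquad b=H^{-1}d,\qquad A=(H^{-1}H'^2H^{-1})^{1/2}.$$

Then $\|H'a\|=\|AHa\|$ and $\langle a,d\rangle=\langle Ha,b\rangle$ for every $a\in\mathbb R^{p+1}$. Constraint $s$ is tight at the old solution and holds at the new one, so

$$\rho_s:=1-\|Au_s\|-\langle u_s,b\rangle\ge0. \tag{10}$$

By (8) and $\sum_s\alpha_s=1$,

$$\big(q(g')-\theta'\big)-\big(q(g)-\theta\big)\le\eta\sum_sc_s\langle u_s,b\rangle-\tfrac12\|g'-g\|^2 .$$

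By (9), (10) and $\|Au_s\|\ge u_s^\top Au_s$,

$$\sum_sc_s\langle u_s,b\rangle\le-\operatorname{tr}\big((I-H^2)(A-I)\big)-\sum_sc_s\rho_s .$$

Since $A^2-I\succeq2(A-I)$,

$$\mathcal D(H')-\mathcal D(H)=\tfrac12\operatorname{tr}\big(H^2(A^2-I)\big)-\log\det A\ \ge\ \operatorname{tr}\big(H^2(A-I)\big)-\log\det A .$$

Combining the last three displays gives

$$\frac{Q-Q'}{\eta}\ \ge\ \big[\operatorname{tr}(A-I)-\log\det A\big]+\sum_sc_s\rho_s+\frac{\|g'-g\|^2}{2\eta}. \tag{11}$$

All three terms on the right are nonnegative.

**A small decrease implies a small move.** Suppose that $Q-Q'\le\kappa^2\eta$, where $\kappa=1/10$. Every eigenvalue $\nu$ of $A$ then satisfies $\nu-1-\log\nu\le\kappa^2$. Hence $\nu\le2$, and in that range $\nu-1-\log\nu\ge(\nu-1)^2/4$. Write $d=(d_1,d_2)\in\mathbb R^p\times\mathbb R$. From (11) we obtain

$$\|A-I\|_F\le2\kappa,\qquad\sum_sc_s\rho_s\le\kappa^2,\qquad\|d_1\|\le\sqrt2\,\kappa .$$

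To bound $d_2$, evaluate $\sum_s\alpha_s\langle a_s,d\rangle$ in two ways:

$$\Big\langle\sum_s\alpha_sv_s^\downarrow,\,d_1\Big\rangle-d_2=\sum_s\alpha_s\|Ha_s\|\big(1-\|Au_s\|\big)-\sqrt\eta\sum_sc_s\rho_s .$$

Here $\|v_s^\downarrow\|\le1$, $\|Ha_s\|\le\sqrt2$, $|1-\|Au_s\||\le2\kappa$ and $\eta\le1$. Thus $|d_2|\le3\sqrt2\,\kappa+\kappa^2$, and so $\|d\|^2\le21\kappa^2$.

Next, (9) gives

$$\sum_sc_s\big(1-\|Au_s\|\big)^2\le\sum_sc_s\|(A-I)u_s\|^2\le\|A-I\|_F^2\le4\kappa^2 .$$

Also $\rho_s\le1+\|b\|$. Using (9) and (10) again,

$$\|b\|^2=\|d\|^2+\sum_sc_s\langle u_s,b\rangle^2\le21\kappa^2+8\kappa^2+2\kappa^2(1+\|b\|).$$

It follows that $\|b\|<0.6$.

**The new cut forces a large move.** Subtract the hypothesis on $v$ from the new constraint. This gives $\langle a_v,d\rangle+\|H'a_v\|\le0$. For $u=Ha_v/\|Ha_v\|$, it means that $\|Au\|\le-\langle u,b\rangle<0.6$. But $\|Au\|\ge1-2\kappa=0.8$, a contradiction. ∎

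### A.3 Proof of Lemma 3

*Proof.* The bound $Q^\eta\le Q^0$ holds because $\mathcal D\ge0$ and $\|Ha_v\|\ge0$. For the other bound, insert the maximizer of (5) into (6) with the smallest feasible $\theta$. For every $H\succ0$ this gives

$$Q^0-Q^\eta\le\sqrt\eta\,\max_{v\in V}\|Ha_v\|+\eta\,\mathcal D(H). \tag{12}$$

Let $\Lambda=\log(e+p\sqrt\epsilon)\ge1$. If $\epsilon\Lambda\ge1$, then $\eta=\epsilon^2/100$, and the choice $H=I$ bounds (12) by $\sqrt{2\eta}<\epsilon/2$. From now on assume $\epsilon\Lambda<1$, so that $\eta=\epsilon^{3/2}/(100\sqrt\Lambda)$.

**Nested partitions.** For $l\ge0$, partition the positive integers as follows. The indices up to $2^l$ are singletons. For each integer $n\ge l$, the range $(2^n,2^{n+1}]$ is cut into $2^l$ intervals of equal length. Restrict this partition to $\{1,\dots,p\}$. It becomes finer as $l$ grows.

An interval $I$ that is not a singleton has $|I|\le2^{-l}i$ for every $i\in I$. For $s\in\mathcal C$, with $s_{p+1}=0$, we therefore have

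$$\sum_I\sum_{i\in I}(s_i-s_{\max I})^2\le\sum_I|I|\big(s_{\min I}^2-s_{\max I}^2\big)\le2^{-l}\sum_{i=1}^p i\,(s_i^2-s_{i+1}^2)=2^{-l}\|s\|^2 .$$

Let $P_l$ be the orthogonal projection of $\mathbb R^{p+1}$ onto the vectors whose first $p$ entries are constant on each interval. Let $P_{-1}=0$. The ranges of the $P_l$ increase with $l$, and

$$\|(I-P_l)a_v\|^2\le2^{-l}\quad(l\ge-1),\qquad\operatorname{rank}P_l\le2^l\big(3+\log_2(1+p2^{-l})\big)\quad(l\ge0).$$

**Choice of $H$.** Take $m=2^h$ with $(\epsilon\Lambda)^{-1/2}\le m<2(\epsilon\Lambda)^{-1/2}$, and put

$$H=(I-P_h)+\sum_{l=0}^h2^{\,l-h-1}(P_l-P_{l-1}).$$

Then

$$\|Ha_v\|^2\le2^{-h}+\sum_{l=0}^h4^{\,l-h-1}\,2^{1-l}\le\frac2m .$$

Since $H\preceq I$,

$$\mathcal D(H)\le-\log\det H=\log2\,\sum_{l=0}^h\operatorname{rank}P_l\le m\log 2\,\sum_{i\ge0}2^{-i}\big(3+i+\log_2(1+p/m)\big)=2m\log(16+16p/m).$$

Now $p/m\le p\sqrt{\epsilon\Lambda}\le e^\Lambda\sqrt\Lambda$. Hence $\log(16+16p/m)\le\log32+\Lambda+\frac12\log\Lambda\le5\Lambda$. The right side of (12) is thus at most

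$$\sqrt{2\eta/m}+10\,\eta m\Lambda\le\frac{\sqrt2}{10}\,\epsilon+\frac\epsilon5<\frac\epsilon2 .\qquad∎$$

### A.4 Proof of Theorem 1

*Proof.* We show by induction that a stage with accuracy $\epsilon$ starts with $Q^0\le\bar F+2\epsilon$ and ends with $Q^0\le\bar F+\epsilon$. By Lemma 1, the output then satisfies $F(w)\le\bar F+\varepsilon$.

**Initialization.** Let $v$ be the first atom. Use $\langle g^\downarrow,v^\downarrow\rangle\ge\langle g,v\rangle$ in (5) and maximize over $g$. This gives

$$Q^0\le f(0)+\langle\nabla f(0),v\rangle+r(v)+\tfrac12\|v\|^2\le\bar F+\tfrac12 ,$$

where the last step uses the definition of $v$ and the convexity of $f$. The first stage has $2\epsilon=2^J\varepsilon\ge\frac12$, so the induction starts. Every stage has $\epsilon<\frac12$ and $\eta\le1$.

**Number of accepted atoms.** Fix a stage. Adding points to $X$ or atoms to $V$ never increases $Q^\eta$. By Lemmas 1 and 3, throughout the stage we have

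$$\bar F-\epsilon/2\le Q^\eta\le\bar F+2\epsilon .$$

By (4) and Lemma 2, each atom added in (S3) lowers $Q^\eta$ by at least $\eta/100$. The stage therefore adds at most $250\epsilon/\eta=25000\,\mathcal T(\epsilon)$ atoms. In particular, all inner loops terminate.

**Acceleration.** Let $(g,\theta,H)$ and $Q_{t+1}$ be the solution and value of (6) when iteration $t$ reaches (S4). The test in (S3) did not add an atom, so $r^*(g)\le\theta$. Define the affine function

$$\ell(u)=f(x_t)+\langle\nabla f(x_t),u-x_t\rangle+\langle g,u\rangle-\theta-\eta\,\mathcal D(H),$$

whose gradient is $G=\nabla f(x_t)+g$. It has three properties.

1. $Q_{t+1}\le\ell(x_t)-\frac12\|G\|^2$, because $x_t\in X$.
2. $\ell(\bar w)\le\bar F$, because $f$ is convex, $\mathcal D\ge0$, and $\langle g,\bar w\rangle\le r(\bar w)+r^*(g)$.
3. $\ell(y_t)\le Q_t$ for $t\ge1$. Indeed, $(g,\theta,H)$ is feasible for the earlier problem that produced $y_t$, so this follows from Lemma 1 and the convexity of $f$.

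Put $\Delta_t=Q_t-\bar F$. Since $\ell(x_t)=(1-\tau_t)\ell(y_t)+\tau_t\ell(z_t)$, these properties give

$$\begin{aligned}\Delta_{t+1}&\le(1-\tau_t)\Delta_t+\tau_t\langle G,z_t-\bar w\rangle-\tfrac12\|G\|^2\\&=(1-\tau_t)\Delta_t+\frac{\tau_t^2}2\big(\|z_t-\bar w\|^2-\|z_{t+1}-\bar w\|^2\big).\end{aligned}$$

For $t=0$ the first term is absent, as $\tau_0=1$. Divide by $\tau_t^2$ and sum over $t$. The recursion for $\tau_t$ makes the sum telescope exactly, so the signs of the $\Delta_t$ do not matter. The recursion also gives $1/\tau_{t+1}\ge1/\tau_t+\frac12$, and hence $\tau_t\le2/(t+2)$. Therefore

$$\Delta_N\le\frac{2\|z_0-\bar w\|^2}{(N+1)^2}.$$

By Lemma 1, $F(z_0)\le\bar F+2\epsilon$. So $z_0$ lies in the unit ball, and $\frac\mu2\|z_0-\bar w\|^2\le2\epsilon$. Together these give $\|z_0-\bar w\|^2\le4\epsilon/\max\{\epsilon,\mu\}$. The choice of $N$ yields $\Delta_N\le\epsilon/2$. Lemma 3 then gives $Q^0\le\bar F+\epsilon$, which completes the induction.

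**Total cost.** A stage makes $N\le5/\sqrt{\max\{\epsilon,\mu\}}$ gradient evaluations. Summing over the $J=O(\log K)$ stages proves both gradient bounds.

A stage makes at most $N+25000\,\mathcal T(\epsilon)$ LMO calls, and $N\le5\,\mathcal T(\epsilon)$. Since $\log(e+p\sqrt{2\epsilon})\le1.35\log(e+p\sqrt\epsilon)$, we have $\mathcal T(2\epsilon)\le0.83\,\mathcal T(\epsilon)$. The sum over the stages is therefore $O(\mathcal T(\varepsilon))$. Undoing the normalization replaces $\varepsilon$ by $1/K$. ∎

### A.5 Proof of Theorem 2

*Proof.* Let $m,N\ge1$ be integers with $m2^N\le p$ and $M:=mN\ge8$. They are chosen at the end.

**The instance.** Put $n_{-1}=0$, $n_0=m$, and $n_j=n_{j-1}+2^{\lfloor(j-1)/m\rfloor}$ for $1\le j\le M$. Then $n_M=m2^N\le p$. Call $(n_{j-1},n_j]$ block $j$. For $0\le j<M$, blocks $j$ and $j+1$ both have length at least $n_j/(2m)$, and $n_{j+1}\le2n_j$. For a vector $u$ that is constant on blocks, write $u[j]$ for its value on block $j$.

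Let $v_j$ be the unit vector equal to $n_j^{-1/2}$ on the first $n_j$ coordinates and zero elsewhere. For nonempty $S\subseteq\{0,\dots,M\}$, let $B_S$ be the convex hull of all signed permutations of the $v_j$ with $j\in S$. It is a symmetric norm ball inside the Euclidean unit ball. Let $B$ be the ball for the full index set.

Define $g\in\mathcal C$ by $g[j]=1/(\sqrt{n_j}+\sqrt{n_{j-1}})$, with zeros after coordinate $n_M$. Then $\langle g,v_j\rangle=1$ for every $j$. For $0\le j<M$,

$$g[j]-g[j+1]\ \ge\ \frac{n_{j+1}-n_j}{2\sqrt{n_j}\,\big(\sqrt{n_{j+1}}+\sqrt{n_j}\big)^2}\ \ge\ \frac1{24m\sqrt{n_j}} .$$

Set

$$x=\frac1{M+1}\sum_{j=0}^Mv_j,\qquad\lambda=\frac{24m}{M+1},\qquad y=x+\lambda g,\qquad\delta_j=\frac1{(M+1)\sqrt{n_j}} .$$

From block $j$ to block $j+1$, the vector $x$ drops by exactly $\delta_j$, and $\lambda g$ drops by at least $\delta_j$. Since $x$ maximizes $\langle g,\cdot\rangle$ over $B$, it is the projection of $y$ onto $B$.

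**Each missing orbit moves the projection.** Let $x'$ be the projection of $y$ onto $B_S$. Put $u=y-x'$ and $e=x'-x=\lambda g-u$. By symmetry and uniqueness of the projection, these vectors are constant on blocks.

By Moreau's decomposition, $u$ is the unique minimizer of $\frac12\|u-y\|^2+\max_{w\in B_S}\langle u,w\rangle$. As $y\in\mathcal C$, replacing $u$ by $u^\downarrow$ does not increase this function. Hence $u\in\mathcal C$.

Let $j\notin S$ with $1\le j\le M-2$. We claim that

$$|e[l]-e[l+1]|\ge\delta_l\qquad\text{for some }l\in\{j-1,j,j+1\}. \tag{13}$$

If $u[l]=u[l+1]$ for $l=j-1$ or $l=j+1$, then (13) follows from $e=\lambda g-u$.

Otherwise $u[j-1]>u[j]$ and $u[j+1]>u[j+2]\ge0$. The point $x'$ maximizes $\langle u,\cdot\rangle$ over $B_S$. It is therefore a convex combination of signed permutations of vectors $v_i$, $i\in S$, each of which maximizes $\langle u,\cdot\rangle$ over its own orbit. Such a vector is supported on $n_i$ largest coordinates of $u$, with positive signs wherever $u>0$.

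- If $i\le j-1$, it vanishes on blocks $j$ and $j+1$.
- If $i\ge j+1$, it equals $n_i^{-1/2}$ on both blocks.

Thus $x'[j]=x'[j+1]$, and (13) holds with $l=j$.

When (13) holds, blocks $l$ and $l+1$ together contribute at least

$$\frac{n_l}{2m}\cdot\frac{\delta_l^2}2=\frac1{4m(M+1)^2}$$

to $\|e\|^2$. Each $l$ serves at most three indices $j$, and each block belongs to at most two pairs. Suppose that $S$ contains at most $M/4$ indices other than $0$. Then at least $M-2-M/4\ge M/2$ indices $j$ qualify, so

$$\|x'-x\|^2\ge\frac{M/2}{24m(M+1)^2}\ge\frac1{64Nm^2}. \tag{14}$$

**Indistinguishability.** Run the method on $B$, with an LMO that always returns a signed permutation of some $v_j$. Suppose that it stops after at most $M/4$ calls. Let $S$ consist of $0$ and the indices of the returned orbits.

Every answer lies in $B_S\subseteq B$, so it is also a valid answer for $B_S$. With a suitable LMO for $B_S$, the method therefore returns the same point on both instances. This point is within $\sqrt{2\epsilon}$ of both $x$ and $x'$, which forces $\|x'-x\|^2\le8\epsilon$.

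**Choice of parameters.** Let $\beta=1/(1024\epsilon)\ge256$, and take

$$N=\min\big\{\lfloor\beta\rfloor,\ \lfloor\log_2(32p\sqrt\epsilon)\rfloor\big\},\qquad m=\big\lfloor\sqrt{\beta/N}\big\rfloor .$$

Since $p\sqrt\epsilon\ge1$, we have $N\ge\min\{\beta/2,\ \log(e+p\sqrt\epsilon)\}\ge1$ and $m\ge1$. Also $m2^N\le\sqrt\beta\cdot32p\sqrt\epsilon=p$, and $M\ge\frac12\sqrt{\beta N}\ge8$. The parameters are thus admissible.

As $Nm^2\le\beta$, inequality (14) gives $\|x'-x\|^2\ge16\epsilon$, a contradiction. The method must therefore make more than

$$M/4\ \ge\ \tfrac18\sqrt{\beta N}\ \ge\ \mathcal T(\epsilon)/12000$$

calls on $B$.

For matrices, replace $B_S$ by the convex hull of the orbits of $\operatorname{diag}(v_j)$, $j\in S$, and replace $y$ by $\operatorname{diag}(y)$. The two projections are then $\operatorname{diag}(x)$ and $\operatorname{diag}(x')$, and the same argument applies. ∎
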